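# Weighted $L_2$ Norms Determine the Cost of Simulating a Full-Rank Family of Quantum Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Beigi derived data processing for the sandwiched Rényi divergence by treating a channel as a contraction between weighted Schatten spaces. We prove a converse of this kind for operations on unknown channels. Let $\Phi_\theta$ and $\Psi_\theta$ be smooth families of finite-dimensional channels over a compact manifold. Assume that $\theta\mapsto\Phi_\theta$ is an embedding of constant Choi rank and that every $\Psi_\theta$ has full Choi rank. We give a single-letter formula for the asymptotic number of calls to $\Phi_\theta$, per output, needed to simulate $\Psi_\theta^{\otimes n}$ with diamond-norm error vanishing uniformly in $\theta$. The formula compares $K$-functionals of weighted $L_2$ norms. Two rounds of parallel calls attain it, and no adaptive circuit does better. As consequences we find the optimal rate of every smooth nonlinear transformation between full-rank channels, and an operational characterization of the Schwarz inequality.

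## I. From contractions to conversions

The sandwiched Rényi divergence [1, 2] of order $\alpha>1$ is a function of the norm $\|\sigma^{-1/2\alpha'}\rho\,\sigma^{-1/2\alpha'}\|_\alpha$, where $1/\alpha+1/\alpha'=1$. Beigi [1] showed by interpolation that channels contract this norm. Such inequalities are used to rule out conversions between states. It is natural to ask for the converse: which contraction properties guarantee that a conversion exists?

The sandwiched norms do not suffice. Beigi's argument applies to all positive maps [3], so it cannot detect that transposition is unphysical. For pairs of faithful states, the additive Rényi divergences were recently classified by a more elaborate interpolation [4]. Here we treat continuous families, and we allow their members to be channels. The relevant norms turn out to be $\|X\sigma^{-1/2}\|_2$ and $\|\sigma^{-1/2}X\|_2$, whose complex interpolation midpoint is Beigi's norm at $\alpha=2$.

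Let $\Theta$ be a compact smooth manifold, possibly with boundary. Consider smooth families of channels
$$\Phi_\theta:L(A)\to L(B),\qquad \Psi_\theta:L(A')\to L(B'),\qquad\theta\in\Theta,$$
on finite-dimensional spaces. States are the channels with one-dimensional input. We assume throughout:

- **(H1)** The map $\theta\mapsto\Phi_\theta$ is injective with injective differential, and the Choi matrix of $\Phi_\theta$ has constant rank.
- **(H2)** The Choi matrix of every $\Psi_\theta$ is invertible.

A *protocol* $\mathcal P$ is a circuit with input $A'^{\otimes n}$ and output $B'^{\otimes n}$ that calls $\Phi_\theta$ a fixed number of times. Between calls it may apply any channels that do not depend on $\theta$, with any finite memory. The *cost* $c(\Phi\to\Psi)$ is the infimum of all $r>0$ for which there are protocols $\mathcal P_n$ with at most $\lceil rn\rceil$ calls and
$$\sup_{\theta\in\Theta}\big\|\mathcal P_n[\Phi_\theta]-\Psi_\theta^{\otimes n}\big\|_\diamond\longrightarrow0 .$$
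This includes changing the noise level of an unknown channel, programming a channel from states, and extracting classical samples from a device. We prove the following.

**(a) Single-letter formula.** Under (H1) and (H2), the cost is given by formula (10), which involves one copy of each channel and its first derivatives (Theorem 6).

**(b) Adaptivity.** Two rounds of parallel calls achieve this cost (Theorem 6).

**(c) Nonlinear maps.** For a completely unknown channel in a ball of full-rank channels, the cost of a smooth map $f$ with full-rank values is an optimized squared operator norm of $df$ (Corollary 7).

**(d) Positive maps.** A positive trace-preserving map $T$ with $T(I)>0$ has cost at most one on all balls of faithful states exactly when its adjoint satisfies the Schwarz inequality (Corollary 8).

Earlier rate formulas concern states. They are closely tied to local asymptotic normality [5]. Changing the purity of an unknown qubit was studied by Bowles, Guţă and Adesso [6] and by Kazi and Marvian [7]. Orbits of states under Lie groups are treated in the resource theory of asymmetry [8]. To our knowledge the metrics (4) for states already occur there, in work of Yamaguchi and Tajima, and we claim no priority for that case.

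For channels, Matsumoto [9] introduced the simulation of tangent vectors. Bounds on Fisher information were found in [10, 11] and extended to several parameters in [12]. For one parameter, their asymptotic attainability and the role of adaptivity were settled in [13]. We know of no earlier formula for the conversion rate between general families of channels.

The main difficulties are that the best probe for the source depends on the unknown input of the simulated channel, and that product probes are not optimal. Sections II and III introduce the norms and prove an extension theorem for them. Section IV gives the constructions that overcome these two difficulties. The main results are in Sections V and VI.

*Note:* We keep the dimensions fixed and claim no speed of convergence. The $n$ simulated uses are parallel. We do not treat targets of deficient Choi rank; for unitary targets, for example, the quantities in our formula are infinite.

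## II. Weighted norms for channels

Write $J(X)=\sum_{ij}|i\rangle\langle j|\otimes X(|i\rangle\langle j|)$ for the Choi matrix of a super-operator. An unlabelled norm is the Hilbert–Schmidt norm of a vector, an operator or a Choi matrix.

Let $\mathcal X$ be the space of super-operators $L(A)\to L(B)$ all of whose outputs are traceless. Define $\mathcal X'$ in the same way for $A',B'$. Both spaces carry the involution $X^\sharp(Y)=X(Y^\dagger)^\dagger$.

For an isometry $V:A\to B\otimes E$ and an operator $a:A\to B\otimes E$, put
$$\Phi_V=\operatorname{tr}_E(V\cdot V^\dagger),\qquad \ell_V(a)=\operatorname{tr}_E(a\cdot V^\dagger).$$
Then $\ell_V(a)\in\mathcal X$ if and only if $V^\dagger a=0$. If $\hat a$ denotes $a$ reshaped into a matrix from $E$ to $A\otimes B$, then $J(\ell_V(a))=\hat a\hat V^\dagger$.

For $\tau>0$ on $A$, let $\|a\|_\tau=\|a\tau^{1/2}\|$. Given a dilation $V$ of $\Phi$, define for $X\in\mathcal X$
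$$\|X\|_{\Phi,\tau}=\min\{\|a\|_\tau:\ \ell_V(a)=X\},\tag{1}$$
with $\min\emptyset=\infty$. This does not depend on the dilation. Indeed, compressing $a$ to the subspace of $E$ used by $V$ preserves $\ell_V(a)$ and does not increase $a^\dagger a$. If $J(\Phi)$ is invertible, then
$$\|X\|_{\Phi,\tau}^2=\operatorname{tr}\big[(\tau^T\otimes I)\,J(X)J(\Phi)^{-1}J(X)^\dagger\big].\tag{2}$$
This is the right logarithmic derivative form of [11]. It is jointly continuous and makes sense for all $\tau\ge0$.

For $0<q<1$ define
$$F_q(X\,|\,\Phi,\tau)=\inf_{\substack{X=X_0+X_1\\ X_0,X_1\in\mathcal X}}\left(\frac{\|X_0\|_{\Phi,\tau}^2}{q}+\frac{\|X_1^\sharp\|_{\Phi,\tau}^2}{1-q}\right).\tag{3}$$
Up to normalization, this is the quadratic $K$-functional of the norm (1) and its image under $\sharp$. It is increasing, concave and homogeneous of degree one in $\tau$. For a faithful state $\rho$ with eigenvalues $p_i$, and $\tau=1$, we have in its eigenbasis
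$$\|X\|_{\rho}=\|X\rho^{-1/2}\|,\qquad F_q(X|\rho)=\sum_{ij}\frac{|X_{ij}|^2}{qp_j+(1-q)p_i}.\tag{4}$$
These are the forms from which the monotone metrics are built [14].

For a linear functional $Z$ on $\mathcal X$, let $Z^\sharp(X)=\overline{Z(X^\sharp)}$, and call $Z$ Hermitian if $Z^\sharp=Z$. Put
$$\Gamma(Z)=\sup_{\|X\|_{\Phi,\tau}\le1}|Z(X)|^2,\qquad \Gamma_q(Z)=q\,\Gamma(Z)+(1-q)\,\Gamma(Z^\sharp).$$
On the subspace where it is finite, $F_q^{1/2}$ is a Hilbert norm. By the Cauchy–Schwarz inequality its dual norm is $\Gamma_q^{1/2}$. We write $\Gamma'$ and $\Gamma'_q$ for the forms attached to a target $(\Psi,\tau')$. If $J(\Psi)$ and $\tau'$ are invertible, then $\Gamma'$ is positive definite and
$$F_q(Y\,|\,\Psi,\tau')=\max_{Z\ne0}\frac{|Z(Y)|^2}{\Gamma'_q(Z)}.\tag{5}$$

We also need a perturbation bound. If $\Psi,\Psi'$ are channels and $J(\Psi)\ge\gamma I$ with $\gamma>0$, then
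$$\|\Psi'^{\otimes n}-\Psi^{\otimes n}\|_\diamond\le 2\gamma^{-1}\sqrt n\,\|\Psi'-\Psi\|.\tag{6}$$
This is the classical simulation argument of [9]. Let $t=\|\Psi'-\Psi\|/\gamma$. We may assume $0<nt^2\le1$. The maps $\Psi\pm(\Psi'-\Psi)/t$ are channels. Their mixture with equal weights is $\Psi$, and their mixture with weights $(1\pm t)/2$ is $\Psi'$. The $\ell_1$ distance between the laws of $n$ tosses of these two coins is at most $((1+t^2)^n-1)^{1/2}\le2\sqrt n\,t$.

## III. An extension theorem

Let $v$ range over the complexified tangent space of $\Theta$ at $\theta$, and extend $\partial_v$ complex-linearly. The next theorem turns inequalities between $K$-functionals into a single contraction. It is a subspace version of Ameur's theorem on Hilbert couples [15], and we give a direct proof.

**Theorem 1** *(Extension).* Fix $\theta$ and $\tau,\tau'>0$, and omit $\theta$ from the notation. The following are equivalent.

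1. $F_q(\partial_v\Psi|\Psi,\tau')\le F_q(\partial_v\Phi|\Phi,\tau)$ for all $0<q<1$ and all complex $v$.
2. For every $\varepsilon>0$ there is a linear map $\mathcal T:\mathcal X\to\mathcal X'$, commuting with $\sharp$, such that $\mathcal T\partial_v\Phi=\partial_v\Psi$ for all $v$ and $\|\mathcal TX\|^2_{\Psi,\tau'}\le(1+\varepsilon)\|X\|^2_{\Phi,\tau}$ for all $X$.

**Proof.** Statement 2 implies statement 1, by applying $\mathcal T$ to the decompositions in (3).

For the converse, choose bases of Hermitian functionals. Then $\sharp$ is complex conjugation of coordinates. The forms $\Gamma(Z)$ and $\Gamma(Z^\sharp)$ are given by positive semi-definite matrices $\Gamma$ and $\bar\Gamma$.

Call a linear map $S:\mathcal X'^*\to\mathcal X^*$ *admissible* if $(SZ)(\partial_v\Phi)=Z(\partial_v\Psi)$ for all $Z,v$. The admissible maps form an affine space closed under conjugation. It is nonempty because $v\mapsto\partial_v\Phi$ is injective. Consider the convex set
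$$\mathcal C=\{(G_1,G_2):\ G_1\ge S^\dagger\Gamma S,\ G_2\ge S^\dagger\bar\Gamma S\text{ for some admissible }S\}.$$
We claim that $(\Gamma',\bar\Gamma')$ lies in its closure. If not, separation gives $P,Q\ge0$ with
$$\operatorname{tr}P\Gamma'+\operatorname{tr}Q\bar\Gamma'<\inf_S\big(\operatorname{tr}PS^\dagger\Gamma S+\operatorname{tr}QS^\dagger\bar\Gamma S\big).\tag{7}$$
After adding small multiples of the identity, we may assume $P,Q>0$. Diagonalizing $(P+Q)^{-1/2}P(P+Q)^{-1/2}$ gives a basis $(Z_i)$ and numbers $0<q_i<1$ with
$$P=\sum_iq_iZ_iZ_i^\dagger,\qquad Q=\sum_i(1-q_i)Z_iZ_i^\dagger .$$
Thus (7) reads $\sum_i\Gamma'_{q_i}(Z_i)<\inf_S\sum_i\Gamma_{q_i}(SZ_i)$.

By (5) and statement 1,
$$|Z_i(\partial_v\Psi)|^2\le\Gamma'_{q_i}(Z_i)\,F_{q_i}(\partial_v\Phi|\Phi,\tau)$$
whenever the last factor is finite. Let $\mathcal X_f$ be the subspace where $F_{q_i}$ is finite. Restrict the functional $\partial_v\Phi\mapsto Z_i(\partial_v\Psi)$ to the tangent vectors in $\mathcal X_f$, and extend this restriction to $\mathcal X_f$ by the Hahn–Banach theorem. The extension and the original functional agree on their common domain, so they have a joint linear extension $\tilde Z_i$ to $\mathcal X$. It satisfies $\Gamma_{q_i}(\tilde Z_i)\le\Gamma'_{q_i}(Z_i)$. The map $S:Z_i\mapsto\tilde Z_i$ is admissible and contradicts (7).

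Since $\Gamma'>0$, the claim gives an admissible $S$ with $S^\dagger\Gamma S\le(1+\varepsilon)\Gamma'$ and $S^\dagger\bar\Gamma S\le(1+\varepsilon)\bar\Gamma'$. Conjugating the second inequality shows that $\bar S$ also satisfies the first. By convexity, so does $(S+\bar S)/2$. Its transpose is the required $\mathcal T$. $\square$

## IV. Extraction and synthesis

We write $\xi_N=O_P(b_N)$ if, for each $\eta>0$, there is $C$ such that $\|\xi_N\|\le Cb_N$ with probability at least $1-\eta$. This is required for all large $N$, uniformly in the unknown channel. From now on, $\dim E=\dim A\dim B$ unless stated otherwise.

We use the following known result, which extends the random purification channel [16] from states to channels.

**Theorem 2** *(Random dilation [17]).* For every $m$ there are an encoding channel and a decoding channel, sharing a memory, with the following property. For any channel $\Phi$, they turn $m$ parallel calls to $\Phi$ into $m$ parallel calls to one isometry $V=(I\otimes U)V_\Phi$. Here $V_\Phi$ is a fixed dilation of $\Phi$, and $U$ is an unrevealed Haar-random unitary on $E$.

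The isometry $V$ is noiseless. Some of its parameters can therefore be learned at the Heisenberg scale, even when those of $\Phi$ cannot. The next theorem uses this to remove the component of the estimation error that lies along $V$.

**Theorem 3** *(Extraction).* Fix $\varepsilon>0$ and a state $\tau$ on $A$. There is a procedure that makes $N+2\lceil\varepsilon N\rceil$ parallel calls to an arbitrary channel $\Phi$ and outputs $N$ systems and the description of an isometry $V_0$. For a random dilation $V$ of $\Phi$, and conditionally on $(V,V_0)$, these systems are in the pure state $(V\tau^{1/2})^{\otimes N}$. With a suitable choice of the phase of $V$,
$$V=V_0+\frac z{\sqrt N}+O_P(N^{-5/8}),\qquad V_0^\dagger z=0,\qquad z=O_P(1).\tag{8}$$
In particular,
$$\Phi=\Phi_{V_0}+\frac{\ell_{V_0}(z)+\ell_{V_0}(z)^\sharp}{\sqrt N}+O_P(N^{-5/8}).\tag{9}$$

**Proof.** Apply Theorem 2 to all the calls. Feed $N$ of them with halves of purifications of $\tau$. This produces the stated systems, where $V\tau^{1/2}$ is read as a unit vector.

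Feed $\lceil\varepsilon N\rceil$ further calls with halves of maximally entangled states. Tomography of the resulting pure state, followed by the choice of a best-fitting isometry, gives $V_1$ with $V-V_1=O_P(N^{-1/2})$. We fix the phase of $V$ by $\operatorname{tr}V_1^\dagger V\ge0$. Put $u=V_1^\dagger V$. Since $u+u^\dagger=2I-(V-V_1)^\dagger(V-V_1)$,
$$u=I+ih+O_P(N^{-1}),$$
where $h=O_P(N^{-1/2})$ is Hermitian and traceless.

Such an $h$ is determined by the differences $h_{ee}-h_{e'e'}$ for finitely many fixed orthonormal pairs $(e,e')$. Let $t=\lceil N^{1/4}\rceil$. Divide the remaining calls into blocks of length $t$, and share the blocks equally among these pairs. Feed each block with $(e^{\otimes t}+e'^{\otimes t})/\sqrt2$. These inputs do not depend on $V_1$, so all calls can be parallel.

Once $V_1$ is known, measure on each block the observable $-i\,|V_1e'\rangle\langle V_1e|^{\otimes t}+\text{h.c.}$, whose operator norm is one. Its mean is
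$$\operatorname{Im}\big(u_{ee}^{\,t}\,\bar u_{e'e'}^{\,t}\big)+O_P(N^{-1})=t(h_{ee}-h_{e'e'})+O_P(t^2/N).$$
Average over the order $N/t$ blocks and divide by $t$. This gives a Hermitian estimate $\tilde h$ of $h$ with error
$$O_P\big(t/N+(tN)^{-1/2}\big)=O_P(N^{-5/8}).$$
Set $V_0=V_1e^{i\tilde h}$. Then $V-V_0=O_P(N^{-1/2})$ and $V_0^\dagger V=I+O_P(N^{-5/8})$. So (8) holds with $z=\sqrt N(I-V_0V_0^\dagger)V$, and (9) follows by expanding $\Phi=\Phi_V$. $\square$

The simulator must also learn the average input of the target channel. Conditioning on the input type is familiar from the reverse Shannon theorem [18]. Here it will be done on systems that the target would erase anyway.

For $n'\le n$ copies of $A'$ and $Y\in L(A')$, let $\overline Y=\frac1{n'}\sum_iY_i$, where $Y_i$ acts on copy $i$. Fix an orthonormal Hermitian basis $(H_j)$ of $L(A')$. For a state $\tau'$, put
$$\Delta=\sum_j\big(\overline{H_j}-\operatorname{tr}\tau'H_j\big)^2 .$$
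Let $\mathcal K(\tau')$ be the span of the eigenvectors of $\Delta$ with eigenvalue at most $n^{-1/2}$. By Cauchy–Schwarz, every unit vector $\psi\in\mathcal K(\tau')$ satisfies
$$\|(\overline Y-\operatorname{tr}\tau'Y)\psi\|\le n^{-1/4}\|Y\|.\tag{$*$}$$

**Theorem 4** *(Reading the input).* Fix $0<\lambda<1$. Select each of $n$ systems independently with probability $\lambda$, and apply a fixed informationally complete measurement to the selected ones. From the outcomes one can compute a state $\tau'$ such that the other $n'$ systems have expected weight $O(n^{-1/2})$ outside $\mathcal K(\tau')$. The bound is uniform over all input states, including those entangled with a reference.

**Proof.** Let $S$ be the selected set. Let $\tilde\tau_i$ be the unbiased linear estimate from outcome $i$, and put $\tilde\tau=(\lambda n)^{-1}\sum_{i\in S}\tilde\tau_i$.

For Hermitian $H$, define an observable $D_i$ on the output of site $i$. It equals $\operatorname{tr}(\tilde\tau_iH)/\lambda$ if $i\in S$, and $-H_i/(1-\lambda)$ otherwise. Its Heisenberg image on the input is $H-H=0$. The sites are processed independently, so $\mathbb E\langle D_iD_j\rangle=0$ for $i\ne j$ and every input. Hence
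$$\mathbb E\Big\langle\Big(\frac1n\sum_iD_i\Big)^2\Big\rangle=O(1/n).$$
Also $n'/((1-\lambda)n)-1$ has second moment $O(1/n)$, and the exponentially unlikely event $n'=0$ can be ignored. Therefore $\mathbb E\langle(\overline H-\operatorname{tr}\tilde\tau H)^2\rangle=O(1/n)$.

In particular, $\tilde\tau$ is within mean square distance $O(1/n)$ of the average marginal of the remaining systems, which is a state. Let $\tau'$ be the state nearest to $\tilde\tau$. Then $\mathbb E\langle\Delta\rangle=O(1/n)$, and Markov's inequality finishes the proof. $\square$

We next turn the output of Theorem 3 into uses of a channel. The method is an operator-valued, approximate form of the Gram matrix criterion for transforming pure states [19].

**Theorem 5** *(Synthesis).* Fix the dimensions and $r,C,\eta>0$. The following holds for all large $n$, with $N=\lceil rn\rceil$ and any $1\le n'\le n$.

Let $V_0$ be an isometry, and let $\tau>0$ and $\tau'$ be states. Let $W$ be a dilation of a channel from $A'$ to $B'$ whose Choi matrix is at least $I/C$. Let $z\mapsto w_z$ be linear on $\{z:V_0^\dagger z=0\}$, with
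$$W^\dagger w_z=0,\qquad\|w_z\|\le C\|z\|_\tau,\qquad\|w_z\|_{\tau'}^2\le r\|z\|_\tau^2 .$$
Define unit vectors and isometries by
$$\varphi_z=\frac{(V_0+z/\sqrt N)\tau^{1/2}}{(1+\|z\|_\tau^2/N)^{1/2}},\qquad W_z=\Big(W+\frac{w_z}{\sqrt N}\Big)\Big(I+\frac{w_z^\dagger w_z}N\Big)^{-1/2}.$$
Then there is a channel $\Lambda$, independent of $z$, such that
$$\big\|\Lambda\big(|\varphi_z\rangle\langle\varphi_z|^{\otimes N}\otimes\rho\big)-\Phi_{W_z}^{\otimes n'}(\rho)\big\|_1\le\eta$$
whenever $\|z\|_\tau\le C$ and $\rho$ is a state on $\mathcal K(\tau')$ together with an untouched reference.

**Proof.** For a positive semi-definite sesquilinear form $g$, put
$$k_g(z,z')=\exp\big(g(z,z')-\tfrac12g(z,z)-\tfrac12g(z',z')\big).$$
This is a positive semi-definite kernel equal to one on the diagonal. Consider
$$g_0(z,z')=\operatorname{tr}\tau z^\dagger z',\qquad g_1(z,z')=\frac{n'}N\operatorname{tr}\tau'w_z^\dagger w_{z'} .$$
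The hypotheses give $g_0-g_1\ge0$. Choose unit vectors $\chi_z$ with Gram kernel $k_{g_0-g_1}$.

All estimates below are uniform for $\|z\|_\tau,\|z'\|_\tau\le C$. Direct calculation gives $\langle\varphi_z,\varphi_{z'}\rangle^N=k_{g_0}(z,z')+O(1/n)$. Since $W^\dagger w_z=0$,
$$W_z^\dagger W_{z'}=I+\frac KN+O(N^{-2}),\qquad K=w_z^\dagger w_{z'}-\tfrac12w_z^\dagger w_z-\tfrac12w_{z'}^\dagger w_{z'} .$$
Hence $(W_z^\dagger W_{z'})^{\otimes n'}=\exp(\frac{n'}N\overline K)+O(1/n)$ in operator norm. By $(*)$, this operator acts on $\mathcal K(\tau')$ as the scalar $k_{g_1}(z,z')$, up to an error $O(n^{-1/4})$.

Define two families of isometries on $\mathcal K(\tau')$:
$$S_z\psi=\varphi_z^{\otimes N}\otimes\psi,\qquad S'_z\psi=\chi_z\otimes W_z^{\otimes n'}\psi .$$
As $k_{g_0}=k_{g_0-g_1}k_{g_1}$, we have $\|S_z^\dagger S_{z'}-S_z'^\dagger S'_{z'}\|_\infty=O(n^{-1/4})$.

Take a finite $\delta$-net of the ball, of size depending only on $\delta$, $C$ and the dimensions. Form the block rows $S=[S_z]$ and $S'=[S'_z]$ over the net. Write their polar decompositions as $S=UG^{1/2}$ and $S'=U'G'^{1/2}$. The contraction $U'U^\dagger$ satisfies
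$$\|U'U^\dagger S-S'\|_\infty\le\|G^{1/2}-G'^{1/2}\|_\infty\le\|G-G'\|_\infty^{1/2}\longrightarrow0 .$$
Use it as one Kraus operator of a channel. Then discard the system of $\chi_z$ and the environments of $W_z$. The resulting $\Lambda$ has error $o(1)$ on the net, with any reference.

Moving $z$ by $\delta$ changes $\varphi_z$ and $\Phi_{W_z}$ by $O(\delta/\sqrt N)$. It therefore changes $\varphi_z^{\otimes N}$ by $O(\delta)$ in trace distance. By (6), it also changes $\Phi_{W_z}^{\otimes n'}$ by $O(\delta)$ in diamond norm. Choose $\delta$ small and then $n$ large. $\square$

## V. The main theorem and its proof

**Theorem 6** *(Conversion rate).* Assume (H1) and (H2). Then $c(\Phi\to\Psi)$ is finite and equals
$$\kappa=\sup_{\theta\in\Theta}\ \sup_{\tau'}\ \inf\Big\{\operatorname{tr}\tau:\ \tau>0,\ \ F_q(\partial_v\Phi_\theta|\Phi_\theta,\tau)\ge F_q(\partial_v\Psi_\theta|\Psi_\theta,\tau')\ \ \forall q,v\Big\}.\tag{10}$$
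Here $\tau'$ ranges over faithful states on $A'$, $0<q<1$, and $v$ ranges over complex tangent vectors. Every $r>\kappa$ is achievable with two rounds of parallel calls.

The inner problem is convex, since $F_q$ is concave in $\tau$. One may think of $\tau'$ as the average input to the target. Then $\tau/\operatorname{tr}\tau$ is the average input to the source, and $\operatorname{tr}\tau$ counts the calls per output.

**Proof.** By compactness and (H1), $F_q(\partial_v\Phi_\theta|\Phi_\theta,I)$ is bounded below by a positive multiple of $|v|^2$. Taking $X_0=qX$ in (3) shows that the target side is bounded above by a multiple of $|v|^2$. Both bounds are uniform in $q$, $\theta$ and $\tau'$, so $\kappa<\infty$.

**Achievability.** Fix $r>\kappa$ and $\varepsilon>0$. Let $\mathcal D$ be the completely depolarizing channel from $A'$ to $B'$. For small $\lambda>0$, (H2) lets us write
$$\Psi_\theta=(1-\lambda)\Psi^\lambda_\theta+\lambda\mathcal D,\tag{11}$$
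where the $\Psi^\lambda_\theta$ are channels with uniformly invertible Choi matrices.

*Local data.* We claim that there are $\lambda,\delta>0$ and a rule with the following properties. To every $\tilde\theta\in\Theta$ and every state $\tau'$, it assigns a state $\tau>0$ from a fixed finite set and a uniformly bounded map $\mathcal T:\mathcal X\to\mathcal X'$ commuting with $\sharp$. These satisfy
$$\mathcal T\partial_v\Phi_{\tilde\theta}=\partial_v\Psi^\lambda_{\tilde\theta},\qquad\|\mathcal T\ell_{V_0}(z)\|^2_{\Psi_0,\tau'}\le r\|z\|_\tau^2 .\tag{12}$$
The inequality holds whenever $V_0^\dagger z=0$, $\Phi_{V_0}$ is within $\delta$ of $\Phi_{\tilde\theta}$, and $\Psi_0$ is a channel within $\delta$ of $\Psi^\lambda_{\tilde\theta}$.

To see this, fix $(\theta_0,\tau_0')$. Apply (10) and Theorem 1 to a faithful state slightly perturbed from $\tau'_0$, and normalize $\tau$. We obtain $\tau$ and $\mathcal T_0$ that satisfy (12) at $(\theta_0,\tau'_0)$ for $\lambda=\delta=0$, with a constant smaller than $r$.

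For $\tilde\theta$ near $\theta_0$, choose Hermitian functionals $Z_j$ dual to the coordinate derivatives $\partial_j\Phi_{\tilde\theta}$ and continuous in $\tilde\theta$. Set
$$\mathcal T=\mathcal T_0+\sum_j\big(\partial_j\Psi^\lambda_{\tilde\theta}-\mathcal T_0\partial_j\Phi_{\tilde\theta}\big)Z_j .$$
This satisfies the equality in (12), and it tends to $\mathcal T_0$ as $(\tilde\theta,\lambda)\to(\theta_0,0)$. The pairs $(V_0,z)$ with $V_0^\dagger z=0$ and $\|z\|_\tau=1$ form a compact set. By continuity of (2), the inequality persists near $(\theta_0,\tau_0')$ for all small $\lambda,\delta$. A finite cover proves the claim.

*The protocol.* Let $N=\lceil rn\rceil$.

1. Use $\lceil\varepsilon n\rceil$ parallel calls for tomography, and choose a best-fitting parameter $\tilde\theta$. By (H1), its distance from $\theta$ is $O_P(n^{-1/2})$.
2. Apply Theorem 4 to the $n$ inputs, obtaining $\tau'$. Output maximally mixed states at the selected positions.
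3. Choose $\tau$ and $\mathcal T$ for $(\tilde\theta,\tau')$. Run Theorem 3 as the second round of calls, obtaining $V_0$ and $N$ systems.
4. Form $\Psi_0=\Psi^\lambda_{\tilde\theta}+\mathcal T(\Phi_{V_0}-\Phi_{\tilde\theta})$ and choose a minimal dilation $W$ of it. Define $w_z$ by $\ell_W(w_z)=\mathcal T\ell_{V_0}(z)$. Apply the channel of Theorem 5 to the $N$ systems and the $n'$ remaining inputs.

The map $\Psi_0$ preserves Hermiticity and trace, and it differs from $\Psi^\lambda_{\tilde\theta}$ by $O_P(n^{-1/2})$. With probability tending to one it is therefore a channel with uniformly invertible Choi matrix. In that case $w_z$ is uniquely defined, linear in $z$ and uniformly bounded. It obeys $W^\dagger w_z=0$, and (12) gives the remaining hypothesis of Theorem 5. If these conditions fail, the protocol outputs a fixed state.

*The error.* By (11), $\Psi_\theta^{\otimes n}$ is exactly step 2 followed by $(\Psi_\theta^\lambda)^{\otimes n'}$ on the remaining inputs. By Theorem 4 and the gentle measurement lemma, we may assume that those inputs lie in $\mathcal K(\tau')$, at an expected error $o(1)$.

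Let $z$ be as in (8). Taylor's theorem, (12) and (9) give
$$
\begin{aligned}
\Psi^\lambda_\theta&=\Psi^\lambda_{\tilde\theta}+\mathcal T(\Phi_\theta-\Phi_{\tilde\theta})+O_P(n^{-1})\\
&=\Psi_0+\frac{\ell_W(w_z)+\ell_W(w_z)^\sharp}{\sqrt N}+O_P(n^{-5/8})\\
&=\Phi_{W_z}+O_P(n^{-5/8}).
\end{aligned}
$$
By (6), the $n'$-th tensor powers of $\Psi^\lambda_\theta$ and $\Phi_{W_z}$ differ by $O_P(n^{-1/8})$ in diamond norm. Similarly, (8) shows that $(V\tau^{1/2})^{\otimes N}$ is within $O_P(n^{-1/8})$ of $\varphi_z^{\otimes N}$ in trace distance.

Given $\eta$, choose $C$ so that these bounds and $\|z\|_\tau\le C$ hold with probability at least $1-\eta$. Theorem 5 then gives total error $O(\eta)+o(1)$, uniformly in $\theta$ and in the input. Let $\eta\to0$ slowly with $n$. The number of calls per output tends to $r(1+2\varepsilon)+\varepsilon$. As $r>\kappa$ and $\varepsilon>0$ were arbitrary, $c\le\kappa$.

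**Converse.** Suppose that protocols with $N=\lceil rn\rceil$ calls have vanishing error. Fix $\theta_0\in\Theta$, a faithful state $\tau'$ and $\varepsilon>0$. Let $m$ be the largest integer with $m+2\lceil\varepsilon m\rceil\le n$. Then $N/m\to r_1:=r(1+2\varepsilon)$.

Apply the procedure of Theorem 3, with input state $\tau'$ and $m$ output systems, to the simulated channel. The combined circuit calls $\Phi_\theta$ $N$ times and produces a state $\omega_\theta$. This state is within $o(1)$ of the ideal output, which consists of a classical estimate $W_0$ and $m$ copies of $W\tau'^{1/2}$ for a random dilation $W$ of $\Psi_\theta$. Work in a chart, with $\theta=\theta_0+s/\sqrt m$ and $|s|\le\delta\le1$.

*Observables.* For $Z\in\mathcal X'^*$, let $\xi_Z$ be the vector in $\{w\tau'^{1/2}:W_0^\dagger w=0\}$ for which
$$Z(\ell_{W_0}(w))=\langle\xi_Z,w\tau'^{1/2}\rangle .$$
Then $\|\xi_Z\|^2\to\Gamma'(Z)$ in probability, where $\Gamma'$ belongs to $(\Psi_{\theta_0},\tau')$. With $\varphi_0=W_0\tau'^{1/2}$, define
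$$O_Z=|\varphi_0\rangle\langle\xi_Z|+|\xi_{Z^\sharp}\rangle\langle\varphi_0|,\qquad\tilde G_Z=\sqrt m\,Z(\Phi_{W_0}-\Psi_{\theta_0})+\frac1{\sqrt m}\sum_{i=1}^m(O_Z)_i .$$
These operators are linear in $Z$, and $\tilde G_Z^\dagger=\tilde G_{Z^\sharp}$.

Condition on $(W,W_0)$ in the ideal state. By (8) and (9), the mean of $\tilde G_Z$ is
$$\sqrt m\,Z(\Psi_\theta-\Psi_{\theta_0})+O_P(m^{-1/8})=Z(\partial_s\Psi)+O_P(m^{-1/8}).$$
Here and below, derivatives of $\Psi$ are taken at $\theta_0$. Since $O_Z^\dagger\varphi_0=\xi_Z$ and the state is a product, $\langle\tilde G_Z\tilde G_Z^\dagger\rangle$ tends in probability to $\Gamma'(Z)+|Z(\partial_s\Psi)|^2$.

For Hermitian $Z$, the centered $\tilde G_Z$ is a normalized sum of bounded independent variables, so its fourth moment is bounded. For $Z$ in a Hermitian basis, clip the spectrum of $\tilde G_Z$ to $[-R,R]$. Extend linearly to obtain bounded operators $G_Z$. Outside an event of vanishing probability, clipping changes the action on the conditional state vector by $O(1/R)$. Boundedness now lets us pass from the ideal state to $\omega_\theta$. Uniformly in $|s|\le\delta$,
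$$
\begin{aligned}
\operatorname{tr}\omega_\theta G_Z&=Z(\partial_s\Psi)+O(1/R)+o(1),\\
\operatorname{tr}\omega_\theta\big(qG_ZG_Z^\dagger+(1-q)G_Z^\dagger G_Z\big)&=\Gamma'_q(Z)+O(\delta^2)+O(1/R)+o(1),
\end{aligned}\tag{13}
$$
where $o(1)$ refers to $n\to\infty$ at fixed $R$.

*A bound for adaptive circuits.* The next step adapts the dilation method of [10, 13] to complex directions. Since the Choi rank is constant, there is a smooth minimal dilation $V_\theta$ near $\theta_0$. For example, take $\hat V_\theta=J_\theta P(P^\dagger J_\theta P)^{-1/2}$, where $J_\theta=J(\Phi_\theta)$ and $P$ is an isometry onto the support of $J_{\theta_0}$.

Fix $q$ and $v$. Suppose that at $\theta_0$
$$\partial_v\Phi=\ell_V(a)+\ell_V(b)^\sharp,\qquad V^\dagger a=V^\dagger b=0.\tag{14}$$
If no such decomposition exists, the source side of (10) is infinite and there is nothing to prove for this $v$. Compare (14) with the derivative of $\hat V_\theta\hat V_\theta^\dagger$. Since $\hat V$ is injective, there is a matrix $g$ with
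$$\hat a=\partial_v\hat V+\hat Vg,\qquad\hat b=\partial_{\bar v}\hat V-\hat Vg^\dagger .$$
Use the same formulas, with the same $g$, to define $a_\theta,b_\theta$ at nearby points. The first identity in (14) remains true, while $V_\theta^\dagger a_\theta$ and $V_\theta^\dagger b_\theta$ are $O(\delta/\sqrt m)$.

Dilate the whole circuit, and let $\psi$ be its output vector. Let $\psi_a$ be the sum of the $N$ vectors obtained by replacing one occurrence of $V_\theta$ by $a_\theta$. Define $\psi_b$ likewise. Then $\partial_v\omega_\theta$ is the marginal of $|\psi_a\rangle\langle\psi|+|\psi\rangle\langle\psi_b|$. By Cauchy–Schwarz,
$$|\operatorname{tr}G_Z\partial_v\omega_\theta|^2\le\operatorname{tr}\omega_\theta\big(qG_ZG_Z^\dagger+(1-q)G_Z^\dagger G_Z\big)\left(\frac{\|\psi_a\|^2}q+\frac{\|\psi_b\|^2}{1-q}\right).\tag{15}$$

Split $a_\theta$ into $(I-V_\theta V_\theta^\dagger)a_\theta$ and a remainder of size $O(\delta/\sqrt m)$. The $N$ terms arising from the first part are mutually orthogonal, because at the later of two slots their inner product contains $V_\theta^\dagger(I-V_\theta V_\theta^\dagger)=0$. Let $\tau_\theta$ be the average of the $N$ states entering the calls. We get
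$$\|\psi_a\|\le\big(N\operatorname{tr}\tau_\theta a_\theta^\dagger a_\theta\big)^{1/2}+O(N\delta/\sqrt m),$$
and therefore
$$m^{-1}\|\psi_a\|^2\le r_1\operatorname{tr}\tau_\theta a^\dagger a+O(\delta)+o(1).\tag{16}$$
The same bound holds for $b$.

*Passing to the limit.* Choose a smooth probability density $\pi(s)$ with compact support in $|s|<\delta$. If $\theta_0$ is a boundary point, take the support in the open inward half-space. Integration by parts and the first line of (13) give
$$m^{-1/2}\int\pi\,\operatorname{tr}G_Z\partial_v\omega_\theta\,ds=-\int(\partial_v\pi)\operatorname{tr}G_Z\omega_\theta\,ds=Z(\partial_v\Psi)+O_\delta(1/R)+o(1).$$
Bound the left side using (15), (13) and (16).

Let $n\to\infty$ along a subsequence on which $\int\pi\tau_\theta\,ds$ converges. Then let $R\to\infty$. Finally let $\delta\to0$ along a sequence on which these limits converge to a state $\tau_*$. The subsequences do not depend on $Z,q,v,a,b$. We conclude that
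$$|Z(\partial_v\Psi)|^2\le\Gamma'_q(Z)\cdot r_1\operatorname{tr}\tau_*\Big(\frac{a^\dagger a}q+\frac{b^\dagger b}{1-q}\Big).$$
Maximize over $Z$ using (5), and minimize over the decompositions (14). This shows that $\tau=r_1\tau_*+\varepsilon I$ is feasible in (10) at $(\theta_0,\tau')$. Letting $\varepsilon\to0$ gives $\kappa\le r$. $\square$

## VI. Nonlinear maps, Schwarz maps and Fisher information

Suppose first that the source is completely unknown, apart from lying in a ball.

**Corollary 7** *(Nonlinear maps).* Let $\Theta$ be a closed full-dimensional ball of channels from $A$ to $B$, all with invertible Choi matrices. Let $f$ be a smooth map from $\Theta$ to channels with invertible Choi matrices. The cost of turning calls to an unknown $\Phi\in\Theta$ into uses of $f(\Phi)$ is
$$\sup_{\Phi\in\Theta}\ \sup_{\tau'}\ \inf_\tau\ \sup_{0\ne X\in\mathcal X}\frac{\|df_\Phi(X)\|^2_{f(\Phi),\tau'}}{\|X\|^2_{\Phi,\tau}},\tag{17}$$
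where $\tau,\tau'$ are faithful states and the norms are given by (2). For maps between states, this is
$$\sup_{\rho\in\Theta}\ \sup_{X\ne0,\ \operatorname{tr}X=0}\frac{\|df_\rho(X)f(\rho)^{-1/2}\|^2}{\|X\rho^{-1/2}\|^2}.\tag{18}$$

**Proof.** The complex tangent vectors fill $\mathcal X$, so the only possible map in Theorem 1 is $\mathcal T=df_\Phi$. Apply Theorem 6. $\square$

The order of the optimizations in (17) matters. For $f=\mathrm{id}$ its value is one. If $\tau$ had to be chosen before $\tau'$, the ratio would have supremum $1/\lambda_{\min}(\tau)$, as is seen by taking $X=\ell_V(a)$ with $a$ of rank one. The value would then be $\dim A$.

It also matters that $X$ may be non-Hermitian. Transposition preserves every sandwiched Rényi divergence, yet by (18) its cost is $\max_{\rho\in\Theta}\lambda_{\max}(\rho)/\lambda_{\min}(\rho)$. The next result identifies the positive maps that cost no extra copies.

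**Corollary 8** *(Schwarz maps).* Let $T$ be positive and trace-preserving, with $T(I)>0$. Its cost is at most one on every closed full-dimensional ball of faithful states if and only if
$$T^*(Y)^\dagger\,T^*(Y)\le T^*(Y^\dagger Y)\qquad\text{for all }Y.$$

**Proof.** By (18), the cost condition says that $\|T(X)T(\rho)^{-1/2}\|\le\|X\rho^{-1/2}\|$ for all faithful $\rho$ and traceless $X$. The splitting of an arbitrary operator into a traceless part and a multiple of $\rho$ is orthogonal on both sides. So the same inequality holds for all $X$. By duality, it is equivalent to
$$\|T^*(Y)\rho^{1/2}\|\le\|YT(\rho)^{1/2}\|\qquad\text{for all }Y\text{ and }\rho .$$
This is the stated operator inequality. $\square$

The equivalence between the norm inequality and the Schwarz inequality is due to Carlen and Müller-Hermes [20]. Corollary 8 adds that it suffices for a physical implementation on many copies.

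As a check on (10), take a qubit with unknown Bloch direction, and change its Bloch length from $x\in(0,1)$ to $y\in(0,1)$. By (4), the ratios of the forms are $\frac{y^2}{x^2}\frac{1+tx}{1+ty}$ with $-1<t<1$. The cost in this problem of [6, 7] is therefore
$$\frac{y^2}{x^2}\max\Big\{\frac{1+x}{1+y},\ \frac{1-x}{1-y}\Big\}.$$

Finally, let $\dim\Theta=1$ and define
$$H(\Phi_\theta)=\sup_\tau F_{1/2}(\partial\Phi_\theta|\Phi_\theta,\tau)=4\inf\big\{\|a^\dagger a\|_\infty:\ V^\dagger a=0,\ \partial\Phi_\theta=\ell_V(a)+\ell_V(a)^\sharp\big\},$$
where $\tau$ ranges over faithful states. The second equality follows by replacing $a,b$ in (14) with their average and applying Sion's minimax theorem. When finite, $H$ is the asymptotic Fisher information per use of [10, 13].

**Corollary 9** *(Fisher information).* Let $\dim\Theta=1$, and assume (H1) and (H2).

1. If the target is a family of strictly positive probability distributions with Fisher information $I_\theta$, the cost is $\sup_\theta I_\theta/H(\Phi_\theta)$.
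2. If the source is a family of pure states, the cost is $\sup_\theta H(\Psi_\theta)/H(\Phi_\theta)$.

**Proof.** For $X=X^\sharp$ we have
$$F_{1/2}(X)\le F_q(X)\le\frac{F_{1/2}(X)}{4q(1-q)}.$$
The first inequality follows from $\|a+b\|_\tau^2\le\|a\|_\tau^2/q+\|b\|_\tau^2/(1-q)$, and the second from the choice $a=b$. For probability distributions the first is an equality, by (4). For pure states the second is an equality, since $a$ and $b$ are uniquely determined and equal. In both cases the constraints in (10) reduce to the one at $q=1/2$. $\square$

The first statement is a simulation form of the attainability theorem of Zhou and Jiang [13]. The second shows that the same quantity is the cost of programming a full-rank channel from pure states. With several parameters, a classical target has $F_q=v^\dagger I_\theta v$ for every $q$. Theorem 6 then gives the exact cost of producing its samples from the source channel by arbitrary adaptive strategies.
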